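# Thompson Sampling Competes with Every Adaptive Search: From Representative Subsets to Arbitrary Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how efficiently a very large action space can be explored by sampling an environment, solving it, and playing the solution. Applied to the prior, this rule is the representative action selection algorithm of Zhou, Kozdoba and Mannor. Applied to the posterior, it is Thompson sampling. We compare it with every adaptive search procedure, including procedures that observe arbitrary linear functionals of the environment without noise.

Let $e_k$ be the smallest expected optimization error that such a procedure can reach with $k$ queries. For every Gaussian prior on $N$ actions and every noise level $\sigma\ge0$, we prove that Thompson sampling has Bayesian regret $\tilde O(k+\sigma\sqrt{kT}+Te_k)$, for all $k$ at once. In particular, it matches the guarantee of the best representative subset without selecting one. With exact feedback, its expected number of suboptimal plays is Bayes-optimal up to polylogarithmic terms, under arbitrary correlations. A reweighted version reaches error $O(\log(N/\epsilon)\,e_k+\epsilon)$ with polylogarithmically many batches of $k$ evaluations.

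## 1 Introduction

When many environments share one large action space, a learner should not have to try every action in each new environment. The distribution of environments says which actions are plausible and which ones behave alike. The best use of this knowledge is the solution of a dynamic program over beliefs, which is out of reach in all but small cases. We ask how much is lost by using a simple sampling rule instead.

As an illustration, take a laboratory that must find the most effective of millions of compounds for a new disease. It could test a fixed panel that has worked well before. It could instead choose each test in the light of earlier results, and it might even use assays that measure a chemical property and do not test any single compound. The second approach can be exponentially faster, but it seems to require planning. We show that, under a Gaussian prior, it is nearly as good to keep testing the compound that is best in a randomly drawn plausible disease.

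Zhou, Kozdoba and Mannor [1] and Zhou and Mannor [2] study the fixed panel. They build it from the optimal actions of sampled environments, and they bound its loss through a reference set that contains one action from each cluster of a partition. Their aim is to replace the number of actions in the Bayesian regret by the size of a small subset.

This paper replaces the reference set by an arbitrary adaptive search procedure, and draws the samples from the posterior. No partition, smoothness or dimension assumption is needed.

**Contributions**

- **A Regret Bound for Every Gaussian Prior:** Unmodified Thompson sampling has Bayesian regret $\tilde O(k+\sigma\sqrt{kT}+Te_k)$ for every $k$ (Theorem 5.1). Up to logarithms, this contains the bounds in terms of dimension, information gain and the best fixed subset. It gives $\tilde O(\sqrt T)$ regret for Matérn priors of every smoothness (Section 6.1).

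- **Near-Optimality under Exact Feedback:**
  - **Mistakes:** Thompson sampling competes with the Bayes-optimal policy in the number of suboptimal plays (Corollary 5.1). Expected improvement can be exponentially worse (Section 6.2).
  - **Optimization Error:** A few rounds of reweighted subset selection compete with the best fully sequential procedure (Theorem 5.2). Deeper adaptivity and general linear queries, such as gradients, therefore gain only polylogarithmic factors.

- **Extension to MDPs:** For Gaussian rewards and known transitions, posterior sampling competes with the best state-dependent action subsets (Corollary 5.2).

The results have three limitations. The prior must be Gaussian and known, whereas [2] allows unknown sub-Gaussian families. The powers of the logarithms are large for adaptive references. For $\sigma>0$ we prove an upper bound, and do not claim optimality among policies with noisy feedback.

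**Organization.** Section 2 gives the model and the algorithms. Section 3 defines reference procedures. Section 4 proves a structural theorem about them. Section 5 derives the guarantees, and Section 6 gives examples. The lemmas are proved in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$, and $\bar v=v/\|v\|$ with $\bar 0=0$. Projections are orthogonal. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences. The symbol $\tilde O$ hides powers of $\log(NT)$.

### 1.1 Related Work

**Thompson Sampling.** General Bayesian regret bounds for Gaussian bandits depend on the number of actions, the dimension or the maximum information gain [3, 4, 5]. Sharper rates are known for sufficiently smooth priors [6, 7], and Brownian motion can be optimized with polylogarithmically many exact evaluations [8]. Our bound depends on the search complexity of the prior itself.

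**Comparison with the Optimal Policy.** Guha and Munagala [9] asked whether Thompson sampling is competitive in the number of mistakes for independent arms, and Sellke and Valiant [10] obtained a factor of two. Exact asymptotic comparisons are available in an isotropic Gaussian model [11]. In Bayesian optimization, one-step rules such as expected improvement [12] stand in for the optimal policy, and Jiang et al. [13] raise the size of the adaptivity gap as an open question.

**Techniques.** Lemma 4.3 adapts the level-by-level revealment argument of Schramm and Steif [14] to linear queries. Lemma 4.2 uses a monotonicity observation from the anti-concentration theory of Gaussian maxima [15]. The projection estimate in Theorem 5.2 is a form of length-squared sampling from low-rank approximation [16, 17]. We prove the versions that we use.

## 2 Preliminaries: Gaussian Meta-Bandits

The action space $\mathcal A_{\rm full}$ has $N\ge2$ elements, with mean rewards
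$$Q^*(a)=\mu(a)+\langle\phi(a),\theta\rangle,\qquad \theta\sim\mathcal N(0,I_n),\qquad \|\phi(a)\|\le1 .$$
The means $\mu(a)$ and the dimension $n$ are arbitrary, so this covers every Gaussian prior after rescaling. The optimal action $a^*(\theta)$ is the first maximizer in a fixed order, and
$$\operatorname{gap}(a):=Q^*(a^*(\theta))-Q^*(a).$$
In round $t$ the learner plays $a_t$ and observes $Q^*(a_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. We allow $\sigma=0$.

### 2.1 Connection to Subset Selection

For a subset $\mathcal A$, let $\operatorname{Regret}(\mathcal A):=\min_{a\in\mathcal A}\operatorname{gap}(a)$. Subset selection is motivated in [1, 2] by the bound
$$C\sqrt{|\mathcal A|\,T\log T}+T\,\mathbb E[\operatorname{Regret}(\mathcal A)]\tag{1}$$
on the Bayesian regret of a bandit algorithm restricted to $\mathcal A$. We will obtain (1), up to logarithms, for all subsets simultaneously.

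### 2.2 Sampling Algorithms

**Algorithm 1 (Thompson Sampling).** In each round $t$:

1. Sample an environment $\theta_t$ from the posterior.
2. Play $a_t=a^*(\theta_t)$ and update the posterior.

**Algorithm 2 (Reweighted Selection, $\sigma=0$).** The inputs are a batch size $k$ and a number of rounds $R$.

1. Let $p(a)$ be the posterior probability that $a^*(\theta)=a$, and let $\operatorname{sd}(a)$ be the posterior standard deviation of $Q^*(a)$.
2. Draw $k$ independent actions with probabilities proportional to $p(a)\operatorname{sd}(a)$, evaluate them, and update the posterior. Skip this step if all weights vanish.
3. After $R$ repetitions of Steps 1 and 2, output an action $a_{\rm out}$ of largest posterior mean.

A draw in Step 2 can be made by solving a sampled environment and accepting its solution $a$ with probability $\operatorname{sd}(a)$.

## 3 Extended Framework to Adaptive Search

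### 3.1 Reference Procedures

**Definition 3.1 (Reference Procedure).** A reference procedure chooses vectors $u_1,u_2,\ldots\in\mathbb R^n$, each as a measurable function of earlier answers and private randomness. It observes each $\langle u_i,\theta\rangle$ exactly, then stops and outputs an action $\hat a$.

- It has *cost* $k\ge1$ if its expected number of queries under the prior is at most $k$.
- It is *complete* if its number of queries is bounded and $\phi(\hat a)$ always lies in their span.
- It is *static* if it is complete and its queries are fixed in advance.

Let $e_k$ be the infimum of $\mathbb E[\operatorname{gap}(\hat a)]$ over procedures that never make more than $k$ queries.

Evaluating a subset $\mathcal A$ and returning its best action is a static procedure of cost $|\mathcal A|$, with $\operatorname{gap}(\hat a)=\operatorname{Regret}(\mathcal A)$.

### 3.2 Beliefs & Residual Uncertainty

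A *belief* is a law $\mathcal N(m,\Sigma)$ with $0\preceq\Sigma\preceq I$. Every posterior is a belief. Writing $\theta=m+\Sigma^{1/2}z$ with $z$ standard Gaussian, we have
$$Q^*(a)=\mu_a+\langle v_a,z\rangle,\qquad \mu_a:=\mu(a)+\langle\phi(a),m\rangle,\qquad v_a:=\Sigma^{1/2}\phi(a).$$
Let $A=A(z)$ be the optimal action. Fix $L\ge4$ and a scale $s>0$, and define
$$\delta:=Ne^{-L/2},\qquad f_a:=\frac{v_a}{\sqrt{\|v_a\|^2+s^2}},\qquad f(z):=f_{A(z)},\qquad q:=\mathbb E\|f(z)\| .$$
The number $q$ measures the uncertainty in the value of the optimal action, because
$$\tfrac1{\sqrt2}\big(1\wedge \|v_a\|/s\big)\le\|f_a\|\le1\wedge\|v_a\|/s .\tag{2}$$

Now run a complete procedure in an environment drawn from this belief. Let $\mathcal F$ be generated by its randomness and its answers, and let $P$ project onto the span of the vectors $\Sigma^{1/2}u_i$. Conditioning on one answer at a time shows that, given $\mathcal F$, the vector $Pz$ is known and $(I-P)z\sim\mathcal N(0,I-P)$. The *clipped error* of the procedure is
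$$E:=\mathbb E\big[1\wedge \sqrt L\,\operatorname{gap}(\hat a)/s\big].$$

## 4 Bounds of Reference Procedure

A successful procedure must capture much of the optimal action's feature vector in the span of its queries. That span depends on the environment. The next theorem shows that it also captures part of the optimal feature vector of an *independent* environment.

**Theorem 4.1.** Fix a belief and a complete procedure. Let $y=(10^7L)^{-5}$, or $y=1/2$ if the procedure is static. If
$$q>15E+2\delta/y,\tag{3}$$
then $\mathbb E\|Pf(\xi)\|\ge yq$, where $\xi$ is standard Gaussian and independent of $P$.

If the procedure is cheap, then $P$ has low rank, so the optimal actions of two independent environments must be correlated. This correlation is what makes a Thompson sample informative.

The proof needs four lemmas. The first is a union bound.

**Lemma 4.1.** Let $g$ be standard Gaussian, let $(w_a)$ be fixed vectors of norm at most one, and let $B$ be any random action. Then $\mathbb E\langle w_B,g\rangle_+\le\sqrt L\,\mathbb E\|w_B\|+\delta$.

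The second says that an uncertain optimum tends to beat a known value by a noticeable amount.

**Lemma 4.2.** If a belief has $v_{a_0}=0$ for some action $a_0$, then
$$\mathbb E\big[1\wedge\|v_A\|/s\big]\le e^2\,\mathbb E\big[1\wedge\sqrt L\,\operatorname{gap}(a_0)/s\big]+\delta .$$

For a fixed projection $\Pi$, an angle $\vartheta\in(0,\pi/2]$ and an independent standard Gaussian $g$, define
$$z^{\Pi,\vartheta}:=(I-\Pi)z+\Pi(z\cos\vartheta+g\sin\vartheta),\qquad S(\Pi,\vartheta):=\mathbb E\|f(z)-f(z^{\Pi,\vartheta})\| .$$
The third lemma reduces adaptive resampling to these non-adaptive quantities, and the fourth bounds them.

**Lemma 4.3 (Decoupling).** There is a standard Gaussian vector $\xi$, independent of $\mathcal F$, such that for every $\vartheta\in(0,\pi/2]$,
$$\mathbb E\|f(z)-f(\xi)\|\le4\vartheta^{-2}\,\mathbb E\,S(P,\pi/2)+8\,S(I,\vartheta).$$

**Lemma 4.4 (Sensitivity).** For every fixed projection $\Pi$ and every $\vartheta\in(0,\pi/2]$,
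$$S(\Pi,\vartheta)\le18\sqrt{L\vartheta\,\big(\mathbb E\|\Pi f(z)\|+\delta\big)(q+\delta)} .$$

**Proof of Theorem 4.1.** Given $\mathcal F$, the features are $(I-P)v_a$, and completeness gives $(I-P)v_{\hat a}=0$. Also $\|(I-P)f_a\|\le1\wedge\|(I-P)v_a\|/s$. Lemma 4.2, applied conditionally on $\mathcal F$, and (3) give
$$\mathbb E\|(I-P)f(z)\|\le e^2E+\delta<q/2 .$$
By the triangle inequality,
$$\mathbb E\|Pf(z)\|>q/2.\tag{4}$$
For a static procedure $P$ is deterministic, so (4) proves the claim.

In general, set $\vartheta=(10^7L)^{-1}$, so that $y=\vartheta^5$. Take $\xi$ from Lemma 4.3 and suppose that $\mathbb E\|Pf(\xi)\|<yq$. By (3), $\delta\le yq$. Lemma 4.4 and Jensen's inequality give
$$\mathbb E\,S(P,\pi/2)\le46\sqrt{Ly}\,q,\qquad S(I,\vartheta)\le36\sqrt{L\vartheta}\,q .$$
Lemma 4.3 then yields $\mathbb E\|f(z)-f(\xi)\|\le472\sqrt{L\vartheta}\,q<q/4$. Hence $\mathbb E\|Pf(z)\|<yq+q/4<q/2$, which contradicts (4). ∎

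## 5 Bounds on Algorithm Output

Expectations in this section cover the environment, the noise and all randomization.

**Theorem 5.1.** Let $T\ge2$, $\sigma\ge0$, $r\in(0,1]$ and $L=4\log(NT/r)$. Take any reference procedure of cost $k$. Put $M=kL^{22}$, or $M=kL^2$ if the procedure is static. Algorithm 1 satisfies
$$\mathbb E\sum_{t=1}^T\operatorname{gap}(a_t)\le C\Big(\sqrt L\,M+\sigma\sqrt{LMT}+LT\,\mathbb E[\operatorname{gap}(\hat a)]\Big),\tag{5}$$
$$\mathbb E\sum_{t=1}^T\big(r\wedge\operatorname{gap}(a_t)\big)\le C\Big(rM+\sigma\sqrt{LMT}+T\,\mathbb E\big[r\wedge L\operatorname{gap}(\hat a)\big]\Big).\tag{6}$$

The algorithm does not depend on $T$, $r$ or the procedure. With $r=1$, inequality (5) gives the bound in the abstract. For a subset $\mathcal A$ it gives the following counterpart of (1):
$$C\Big(L^{5/2}|\mathcal A|+\sigma L^{3/2}\sqrt{|\mathcal A|T}+LT\,\mathbb E[\operatorname{Regret}(\mathcal A)]\Big).$$
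Inequality (6), divided by $r$, bounds the expected number of rounds whose gap exceeds $r$.

We first relate the regret of one round to $q$.

**Lemma 5.1.** Fix a belief, and let $A'$ be a copy of $A$ that is independent of $z$. Then $\mathbb E[\operatorname{gap}(A')]\le\sqrt L\,\mathbb E\|v_A\|+\delta$. If $s=r/\sqrt L$, then $\mathbb E[r\wedge\operatorname{gap}(A')]\le r(4q+\delta)$.

**Proof of Theorem 5.1.** We first normalize the procedure. If it is about to exceed $N$ queries, let it evaluate all actions and return the optimum. Then append the query $\phi(\hat a)$. The result is complete, its gap is no larger, and its number of queries $K$ satisfies $K\le2N+1$ and $\mathbb EK\le3k$. A static procedure is left unchanged, unless it has more than $N$ queries, in which case we replace it by the evaluation of all actions.

Let $s=1$ for (5) and $s=r/\sqrt L$ for (6). Write $\mathbb E_t$ for expectation given the history of Algorithm 1 before round $t$. Let $q_t$ and $E_t$ be the quantities of Section 3.2 for the current posterior. We regard the procedure as running separately in the same environment, and put $k_t=\mathbb E_tK$. By the tower rule, $\mathbb EE_t=E_1$.

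*Step 1: a potential.* Let $\psi(x)=\operatorname{arsinh}(x/s)$ and $W_t=\mathbb E_t\psi(\|v_A\|)$, using the current features. Write $\chi_a=\|f_a\|=\tanh\psi(\|v_a\|)$. We have $\psi\le\log(1+2/s)\le L$ on $[0,1]$, and $x\le(1+x)\tanh x$ for $x\ge0$. Therefore
$$0\le W_t\le L\wedge2Lq_t.\tag{7}$$

Put $\omega_a=\|v_a\|^2/(\|v_a\|^2+\sigma^2)$, with $\omega_a=0$ if $v_a=0$. Playing $a$ lowers the posterior variance of $Q^*(b)$ by
$$\omega_a\|v_b\|^2\langle\bar v_a,\bar v_b\rangle^2.\tag{8}$$
The map $u\mapsto\psi(\sqrt u)$ is concave, with derivative $1/(2\sqrt{u(u+s^2)})$. So $\psi(\|v_b\|)$ falls by at least $\frac12\omega_a\chi_b\langle\bar v_a,\bar v_b\rangle^2$.

Given the history, $A'=a_t$ and $A$ are independent and identically distributed. Define $V=\mathbb E_t[\sqrt{\omega_A\chi_A}\,\bar v_A\bar v_A^\top]$. Then
$$W_t-\mathbb E_tW_{t+1}\ge\frac12\,\mathbb E_t\Big[\frac{\omega_{A'}\chi_A+\omega_A\chi_{A'}}2\langle\bar v_A,\bar v_{A'}\rangle^2\Big]\ge\frac12\operatorname{tr}V^2,\tag{9}$$
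where the first inequality uses symmetry and the second uses the AM–GM inequality.

*Step 2: total progress.* Let $d_t=(W_t-\mathbb E_tW_{t+1})/(W_t+\delta)\in[0,1)$ and $D=\sum_{t\le T}d_t$. Since $1-d_t\le e^{-d_t}$, the process $(W_t+\delta)\exp(\sum_{j<t}d_j)$ is a supermartingale. By (7), $\mathbb Ee^D\le1+L/\delta\le e^L$. Using $D\le2L+e^{D-2L}$ and $K\le e^L$, we get
$$\mathbb E\sum_{t\le T}k_td_t=\mathbb E[KD]\le2L\,\mathbb EK+1\le7Lk.\tag{10}$$

*Step 3: active rounds.* Call round $t$ *active* if (3) holds for the current posterior. Put $\eta=\sigma/s$. For $v_a\ne0$, the bounds $\chi_a\le1$ and $\chi_a\le\|v_a\|/s$ give
$$\chi_a^2/\sqrt{\omega_a\chi_a}\le\chi_a^{3/2}(1+\sigma/\|v_a\|)\le\chi_a+\eta\sqrt{\chi_a}.$$
In an active round,
$$y^2q_t^2\le\big(\mathbb E_t\|Pf(\xi)\|\big)^2\le\mathbb E_t[\operatorname{tr}(PV)]\,(q_t+\eta\sqrt{q_t})\le\sqrt{k_t\operatorname{tr}V^2}\,(q_t+\eta\sqrt{q_t}).$$
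The first inequality is Theorem 4.1. The second uses Cauchy–Schwarz and the independence of $P$ and $\xi$. The third uses $\operatorname{tr}(PV)\le\sqrt{\operatorname{rank}(P)\operatorname{tr}V^2}$ and Jensen's inequality.

In an active round $\delta\le q_t$, so (7) and (9) give $\operatorname{tr}V^2\le6Lq_td_t$. Squaring the last display yields
$$\frac{q_t^2}{q_t+\eta^2}\le12Ly^{-4}k_td_t .$$
Let $Z$ be the expected sum of $q_t$ over active rounds. By (10) and Cauchy–Schwarz, $Z^2\le CM(Z+T\eta^2)$. Hence $Z\le C(M+\eta\sqrt{MT})$.

*Step 4: conclusion.* In the other rounds, $q_t\le15E_t+2\delta/y$. Since $T\delta\le e^{-L/4}$, we have $T\delta/y\le C$. Thus
$$\mathbb E\sum_{t\le T}q_t\le C\Big(M+\frac\sigma s\sqrt{MT}+TE_1\Big).$$
For $s=1$, inequality (5) follows from (2) and the first part of Lemma 5.1. For $s=r/\sqrt L$, inequality (6) follows from the second part. ∎

**Remark 5.1.** Let $\sigma>0$, and let $\gamma_T$ be the maximum information gain of $T$ plays [3]. Query $k$ actions, each time one of largest residual variance, and let $\lambda$ be the largest variance left. Playing each of these actions $\lfloor T/k\rfloor$ times shows that $\gamma_T\ge\frac k2\log(1+\lfloor T/k\rfloor\lambda/\sigma^2)$. For $2\gamma_T\le k\le T$, this gives $\lambda\le4\sigma^2k/T$. Since $e_k\le\sqrt{2\lambda\log N}$, inequality (5) recovers the bound $\tilde O(1+\gamma_T+\sigma\sqrt{(1+\gamma_T)T})$.

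### 5.1 Mistakes under Exact Feedback

For a policy $\pi$, let $m_T(\pi)$ be the expected number of rounds $t\le T$ with $\operatorname{gap}(a_t)>0$.

**Corollary 5.1.** Let $\sigma=0$ and $T\ge2$. Suppose that $\|Q^*(a)-Q^*(b)\|_{L^2}\ge\Delta$ for all $a\ne b$, where $\Delta\in(0,1]$. Then
$$m_T(\text{Algorithm 1})\le C\log^{22}(NT/\Delta)\,\Big(1+\inf_\pi m_T(\pi)\Big).$$

**Proof.** Given $\pi$, draw $t$ uniformly from $\{1,\dots,T\}$. Simulate $\pi$ for $t-1$ rounds, querying each action only when it is first played, and output its next action. The optimal action is almost surely unique, so this procedure has cost $1+m_T(\pi)$. Its output is suboptimal with probability $m_T(\pi)/T$.

Apply (6) with $r=\Delta/(N^2T)$. A Gaussian variable $X$ with $\|X\|_{L^2}\ge\Delta$ satisfies $\Pr[|X|\le r]\le Cr/\Delta$. Indeed, either its standard deviation is at least $\Delta/2$, or its mean is at distance at least $\Delta/2$ from $[-r,r]$. So, outside an event of probability $C/T$, every suboptimal action has gap above $r$. The expected number of mistakes is therefore at most $C$ plus the left side of (6) divided by $r$. ∎

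### 5.2 Optimization Error and Batches

The expected error can be dominated by rare environments, which Algorithm 1 seldom samples. The weights in Algorithm 2 correct for this.

**Theorem 5.2.** Let $\sigma=0$, $\epsilon\in(0,1/2]$ and $L=4\log(N/\epsilon)$. After $R\ge CL^{21}$ rounds with batch size $k$, Algorithm 2 satisfies
$$\mathbb E[\operatorname{gap}(a_{\rm out})]\le C(Le_k+\epsilon).$$

**Proof.** Take a procedure with at most $k$ queries and append $\phi(\hat a)$, so that $\operatorname{rank}P\le2k$. Let $s=1$ and $y=(10^7L)^{-5}$. In round $t$, put $W_t=\mathbb E_t\|v_A\|$. By (2), $q_t\ge W_t/\sqrt2$.

If $W_t>0$, let $U=\mathbb E_t[\|v_A\|\bar v_A\bar v_A^\top]/W_t$. The directions $w_1,\dots,w_k$ of the sampled actions are independent unit vectors with second moment $U$. Let $\Pi$ project onto their span. Since $\|v\|-\|(I-\Pi)v\|\ge\frac12\|v\|\|\Pi\bar v\|^2$,
$$\mathbb E_tW_{t+1}\le W_t\big(1-\tfrac12\mathbb E_t\operatorname{tr}(\Pi U)\big).\tag{11}$$

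Let $x$ be a unit eigenvector of $U$ with eigenvalue $\lambda$, and put $\zeta=\sum_j\langle x,w_j\rangle w_j$. Then $\mathbb E_t\langle\Pi x,\zeta\rangle=k\lambda$ and $\mathbb E_t\|\zeta\|^2\le k\lambda+k^2\lambda^2$. Cauchy–Schwarz gives $\mathbb E_t\|\Pi x\|^2\ge k\lambda/(1+k\lambda)$. Let $u\le1$ be the sum of the $2k$ largest eigenvalues, padded with zeros if necessary. By convexity,
$$\mathbb E_t\operatorname{tr}(\Pi U)\ge\sum_i\frac{k\lambda_i^2}{1+k\lambda_i}\ge\frac{u^2}{2+u}\ge\frac{u^2}3.$$

Suppose that (3) holds. Theorem 4.1 gives a fixed projection $P_0$ of rank at most $2k$ with $\mathbb E_t\|P_0v_A\|\ge yW_t/\sqrt2$. By Jensen's inequality, $u\ge\operatorname{tr}(P_0U)\ge y^2/2$. So (11) gives $\mathbb E_tW_{t+1}\le(1-\kappa)W_t$, where $\kappa=y^4/24$.

If (3) fails, then $\mathbb E_tW_{t+1}\le W_t\le B_t:=\sqrt2(15E_t+2\delta/y)$. In both cases,
$$\mathbb E_tW_{t+1}\le(1-\kappa)W_t+\kappa B_t .$$
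Since $W_1\le1$ and $\mathbb EE_t\le\sqrt L\,\mathbb E[\operatorname{gap}(\hat a)]$, taking $R\ge L/\kappa$ gives
$$\mathbb EW_{R+1}\le C\big(\sqrt L\,\mathbb E[\operatorname{gap}(\hat a)]+\delta/y\big).$$
The action of largest posterior mean is at least as good as a Thompson sample in conditional expectation. The claim follows from Lemma 5.1 and $\delta=\epsilon e^{-L/4}$. ∎

### 5.3 Extension to MDPs

Consider episodic MDPs of horizon $H$ with a layered state space $\mathcal X$ and at most $m$ actions per state. They share a known transition kernel and an initial state $x_0$. The mean rewards are $\mu(x,a)+\langle\phi(x,a),\theta\rangle$, with $\|\phi(x,a)\|\le1/H$. The learner observes its trajectory and its rewards, each with independent $\mathcal N(0,\sigma_0^2/H)$ noise. Posterior sampling plays an optimal deterministic policy of a sampled environment in each episode.

For state-dependent subsets $\mathcal A(x)$, let $V^{\mathcal A}$ be the optimal restricted value and put $k=\sum_x|\mathcal A(x)|$.

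**Corollary 5.2.** Let $m,T\ge2$ and $L=4\log(m^{|\mathcal X|}T)$. For every choice of subsets, the Bayesian regret of posterior sampling over $T$ episodes is at most
$$C\Big(L^{5/2}k+L^{3/2}\sqrt{(1+\sigma_0^2)kT}+LT\,\mathbb E[V^*(x_0)-V^{\mathcal A}(x_0)]\Big).$$
If the transitions are deterministic, one may take $L=4\log(m^HT)$.

**Proof.** Treat deterministic policies as actions. There are at most $m^{|\mathcal X|}$ of them, and at most $m^H$ distinct trajectories in the deterministic case. The feature of a policy is the expected sum of the features along its trajectory. Querying all rewards in the subsets and solving the restricted MDP is a static procedure of cost $k$.

The posterior stays Gaussian. Its covariance update depends only on the trajectory, which is independent of $\theta$ given the history. Let $w$ be the current feature of the trajectory generated by policy $a$, so that $\|w\|\le1$ and $\mathbb Ew=v_a$. The total return alone lowers the variance of the value of policy $b$, on average, by
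$$\mathbb E\frac{\langle w,v_b\rangle^2}{\|w\|^2+\sigma_0^2}\ge\frac{\langle v_a,v_b\rangle^2}{1+\sigma_0^2},$$
where $0/0=0$. This is at least (8) with $\sigma^2=1+\sigma_0^2$. Inequality (9) needs only this average decrease, so the proof of (5) applies. ∎

## 6 Examples

The first example turns a search procedure into a regret bound. The second shows that expected improvement has no comparable guarantee. The third shows that one of our logarithms is necessary.

### 6.1 Matérn Priors of Any Smoothness

Let $Q^*$ be the centered unit-variance field on $\mathbb R^d$ with spectral density proportional to $(1+\|\zeta\|^2)^{-\nu-d/2}$, where $\nu>0$. The actions are the $N=2^{Jd}$ points of $2^{-J}\mathbb Z^d\cap[0,1)^d$. Constants in this example depend on $d$ and $\nu$, and $L$ is as in Theorem 5.1.

We use two standard facts, both obtained from the spectral representation.

- The Taylor polynomial of degree $\lceil\nu\rceil-1$ at a corner of a cube of side $\rho\le1$ has, at each point of the cube, an error of standard deviation at most $C\rho^\nu\sqrt{1+\log(1/\rho)}$.
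- For $\rho\le1$ and any $x$, there is a function $\beta$ with values in $[0,1]$ that equals $1$ on the ball $B(x,\rho)$, vanishes outside $B(x,2\rho)$, and has Cameron–Martin norm at most $C\rho^{-\nu}$.

**A Reference Procedure.** We take $\theta$ to generate both the values and the required derivatives on the grid. Start with the unit cube. At level $j$, query the Taylor coefficients of each current dyadic cube, and score the cube by the maximum of its polynomial over its grid points. Keep and split the cubes whose score is within $2\epsilon_j$ of the best, where $\epsilon_j=C_1L2^{-j\nu}$. At level $J$, return the best point.

For large $C_1$, with probability at least $1-(J+1)\delta$, all Taylor errors at every level $j$ are at most $\epsilon_j$. On this event the optimum is returned, and each cube kept at level $j$ contains a point of gap at most $4\epsilon_j$.

**Its Cost.** Let $\rho=C_22^{-j}L^{3/(2\nu)}$. If $\rho>1$, there are at most $CL^{3d/(2\nu)}$ cubes at level $j$. Otherwise, fix a cube with corner $x$. For large $C_2$, it lies in $B(x,\rho)$, and $5\epsilon_j\beta$ has Cameron–Martin norm at most $L^{-1/2}$.

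If the cube contains a point of gap at most $4\epsilon_j$, then the maximizer of $Q^*+5\epsilon_j\beta$ lies in $B(x,2\rho)$. Under the shifted law, the likelihood ratio exceeds $e^2$ with probability at most $e^{-L/2}$. So the cube contains such a point with probability at most
$$e^2\Pr[a^*(\theta)\in B(x,2\rho)]+e^{-L/2}.$$
The sum over all cubes is at most $C(2^j\rho)^d+\delta$. The failure event adds at most $CN(J+1)\delta\le CL$ expected queries. The cost is therefore $k\le CL^{1+3d/(2\nu)}$, and Cauchy–Schwarz gives $\mathbb E[\operatorname{gap}(\hat a)]\le CL/T$.

**Upper Bound for Algorithm Output.** By (5), Thompson sampling on the grid has Bayesian regret at most $C(1+\sigma\sqrt T)\log^C(NT)$, for every $\nu>0$. The bound from the information gain is $\tilde O(T^{(\nu+d)/(2\nu+d)})$, which is nearly linear for small $\nu$.

### 6.2 Expected Improvement

Let $\sigma=0$ and let $d$ be large. There are three kinds of action:

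- one known action of value $\sqrt d/2$, which is the initial incumbent;
- $2^d$ actions of value $\langle x,g\rangle/\sqrt d$, where $x\in\{\pm1\}^d$ and $g\sim\mathcal N(0,I_d)$;
- $2^d$ actions of value $\sqrt d/2+g_i'/10$, where the $g_i'$ are further independent standard normals.

With probability $1-e^{-cd}$, the optimum is of the second kind and exceeds $0.7\sqrt d$. Querying $g$ then finds it with $d$ queries. By (6), for $T\le e^{cd}$, Thompson sampling has $O(d^3)$ rounds of gap above $1$ in expectation.

With probability at least $1-e^{-d/100}$, the first $e^{d/100}$ evaluated values of $g'_i$ are all below $\sqrt d/5$. While this holds, a fresh action of the third kind has expected improvement at least $e^{-d/40}$. An action of the second kind has expected improvement at most $e^{-d/8}$. So, with high probability, the expected improvement rule spends exponentially many rounds on actions of gap at least $0.18\sqrt d$.

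### 6.3 IID Actions and One Safe Action

Let $\sigma=0$ and let $N$ be large. Take $N-1$ independent standard normal actions and one action of known value $b$, where $\Pr[\mathcal N(0,1)>b]=1/N$. The known action has expected gap at most $1/b$.

Let $T=\lfloor\sqrt N\rfloor$. With probability at least $1-T/N$, no evaluation exceeds $b$. Until one does, Thompson sampling picks a fresh random action with probability at least $1/2$, and such an action has expected gap at least $b$. Its regret is thus at least $Tb/3$. Since $b^2\sim2\log N$, the factor $L$ in the last term of (5) has the right order.

## References

1. Q. Zhou, M. Kozdoba, S. Mannor. Representative action selection for large action space bandit families. arXiv:2505.18269.
2. Q. Zhou, S. Mannor. Representative action selection for large action space: From bandits to MDPs. arXiv:2511.22104.
3. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
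4. D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
5. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
6. S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
7. S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
8. J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. NeurIPS, 2018.
9. S. Guha, K. Munagala. Stochastic regret minimization via Thompson sampling. COLT, 2014.
10. M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. Preprint, 2026.
11. P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.
12. D. Jones, M. Schonlau, W. Welch. Efficient global optimization of expensive black-box functions. *Journal of Global Optimization*, 1998.
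13. S. Jiang, H. Chai, J. González, R. Garnett. BINOCULARS for efficient, nonmyopic sequential experimental design. ICML, 2020.
14. O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 2010.
15. V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 2015.
16. A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 2004.
17. A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

## A Proofs

### A.1 Proof of Lemma 4.1

We have
$$\langle w_B,g\rangle_+\le\sqrt L\|w_B\|+\sum_a\big(\langle w_a,g\rangle-\sqrt L\|w_a\|\big)_+ .$$
Each of the $N$ summands has expectation at most $e^{-L/2}$. ∎

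### A.2 Proof of Lemma 4.2

It suffices to prove that, for every $x>0$,
$$\Pr[\|v_A\|>x]\le e^2\Pr[\sqrt L\operatorname{gap}(a_0)>x]+\delta,\tag{12}$$
and then to average over $x\in(0,s)$.

For each $b$ with $\|v_b\|>x$, let $Y_b=(Q^*(b)-Q^*(a_0))/\|v_b\|$. If there is no such $b$, then (12) is trivial. The $Y_b$ are jointly Gaussian with unit variances. Let $Y=\max_bY_b$, and let $G_b$ be the event that $b$ is the first index attaining $Y$.

Write $Y_j=\rho_{jb}Y_b+Z_j$, where $(Z_j)$ is independent of $Y_b$. Since $\rho_{jb}\le1$, every difference $Y_b-Y_j$ is nondecreasing in $Y_b$. So $\Pr[G_b\mid Y_b=u]$ is nondecreasing in $u$. Put $\tau=L^{-1/2}$. Two nondecreasing functions of one random variable are nonnegatively correlated, which gives
$$\Pr[G_b,\,Y_b\ge\tau]\ge\Pr[Y_b\ge\tau\mid Y_b\ge0]\;\Pr[G_b,\,Y_b\ge0].$$

The standard normal hazard rate at $u$ is at most $1+u_+$. If $\mathbb EY_b\ge-\sqrt L$, the conditional probability above is therefore at least $\exp(-\tau(1+\sqrt L+\tau))\ge e^{-2}$. Otherwise, $\Pr[Y_b\ge0]\le e^{-L/2}$. Summing over $b$ gives
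$$\Pr[Y\ge0]\le e^2\Pr[Y\ge\tau]+\delta .$$
Finally, $\|v_A\|>x$ implies $Y\ge0$, and $Y\ge\tau$ implies $\sqrt L\operatorname{gap}(a_0)>x$. This proves (12). ∎

### A.3 Proof of Lemma 4.3

Take fresh independent standard Gaussians $g'$ and $g''$, and put
$$\xi=(I-P)z+Pg',\qquad \tilde z=(I-P)z+Pg''.$$
The vector $\xi$ is standard Gaussian and independent of $(\mathcal F,g'')$. Given $\mathcal F$, the pair $(\xi,\tilde z)$ has the joint law that defines $S(\Pi,\pi/2)$ at $\Pi=P$.

Let $F$ be a bounded real function, with Hermite decomposition $F=\sum_{j\ge0}F_j$ by degree. We have
$$z=Pz+(I-P)\xi,\qquad\tilde z=Pg''+(I-P)\xi .$$
Given $(\mathcal F,g'')$, the polynomials $F_j(z)$ and $F_j(\tilde z)$ in the variable $\xi$ have the same terms of degree $j$. Their difference has lower degree, so it is orthogonal to $F_j(\xi)$. Since $z$, $\tilde z$ and $\xi$ are each standard Gaussian, it follows that
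$$\|F_j(z)-F_j(\xi)\|_{L^2}=\|F_j(\tilde z)-F_j(\xi)\|_{L^2}.\tag{13}$$

Given $\mathcal F$, the pair $(\xi,\tilde z)$ is jointly Gaussian with standard marginals. Hence the differences $F_j(\tilde z)-F_j(\xi)$ are orthogonal for distinct $j$. Put $D=2/\vartheta^2$ and $F_{>D}=\sum_{j>D}F_j$. The triangle inequality, (13) and Cauchy–Schwarz over $1\le j\le D$ give
$$\|F(z)-F(\xi)\|_{L^2}\le\sqrt D\,\|F(\tilde z)-F(\xi)\|_{L^2}+2\|F_{>D}\|_{L^2}.$$
By Mehler's formula and $\cos\vartheta\le e^{-\vartheta^2/2}$,
$$\|F(z)-F(z^{I,\vartheta})\|_{L^2}^2=2\sum_{j\ge1}(1-\cos^j\vartheta)\|F_j\|_{L^2}^2\ge\|F_{>D}\|_{L^2}^2 .$$
Combining the last two displays,
$$\mathbb E|F(z)-F(\xi)|^2\le4\vartheta^{-2}\,\mathbb E|F(\tilde z)-F(\xi)|^2+8\,\mathbb E|F(z)-F(z^{I,\vartheta})|^2.\tag{14}$$

Apply (14) to $F=\mathbf 1\{\langle w,f\rangle>u\}$. Integrate over $u\in\mathbb R$, and average over a standard Gaussian $w$. The lemma follows from the identity
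$$\mathbb E_w\int_{\mathbb R}\big(\mathbf 1\{\langle w,x\rangle>u\}-\mathbf 1\{\langle w,x'\rangle>u\}\big)^2du=\sqrt{2/\pi}\,\|x-x'\|.\qquad∎$$

### A.4 Proof of Lemma 4.4

Let $h(z)=\max_a(\mu_a+\langle v_a,z\rangle)$ and $\rho_a=\sqrt{\|v_a\|^2+s^2}$. Define the unit vectors $n_a=(v_a,s)/\rho_a\in\mathbb R^{n+1}$. All gaps below are evaluated at $z$.

*Step 1: nearly optimal actions point in nearly the same direction.* Let $B$ be any random action, possibly dependent on $z$. Let $G=(g,g_0)$ be standard Gaussian in $\mathbb R^{n+1}$ and independent of $(z,B)$. For $\tau\in(0,\pi/2]$, put $z^+=z\cos\tau+g\sin\tau$, and consider the event
$$\mathcal E=\{h(z^+)+s\,g_0\sin\tau\le h(z)\}.$$
The pair $(z,z^+)$ is exchangeable, and $g_0$ is independent, symmetric and continuous. Hence $\Pr[\mathcal E]=1/2$.

On $\mathcal E$, every action $b$ satisfies $\langle v_b,z^+-z\rangle+s\,g_0\sin\tau\le\operatorname{gap}(b)$. Equivalently,
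$$\langle n_b,G\rangle\le t_b:=\frac{\operatorname{gap}(b)}{\rho_b\sin\tau}+\tan(\tau/2)\,\langle f_b,z\rangle .$$
Let $\alpha$ be the angle between $n_A$ and $n_B$. The two halfspaces through the origin with these normals intersect in Gaussian measure $\frac12-\frac\alpha{2\pi}$. Moving a boundary by $t$ adds at most $t_+/\sqrt{2\pi}$. Therefore
$$\Pr[\mathcal E\mid z,B]\le\frac12-\frac\alpha{2\pi}+\frac{(t_A)_++(t_B)_+}{\sqrt{2\pi}}.$$
Take expectations, and use $\|f_A-f_B\|\le\alpha$, $\operatorname{gap}(A)=0$ and $\tan(\tau/2)\le\sin\tau$. For every $x=\sin\tau\in(0,1]$, we obtain
$$\mathbb E\|f_A-f_B\|\le\sqrt{2\pi}\Big(\frac1x\,\mathbb E\frac{\operatorname{gap}(B)}{\rho_B}+x\,\mathbb E\big[\langle f_A,z\rangle_++\langle f_B,z\rangle_+\big]\Big).\tag{15}$$

*Step 2: the choice of $B$.* Let $\tilde z=z^{\Pi,\vartheta}$, built from a Gaussian vector independent of $G$, and let $\tilde A=A(\tilde z)$. Take $B=\tilde A$ if $h(\tilde z)\ge h(z)$, and $B=A$ otherwise. The pair $(z,\tilde z)$ is exchangeable, so $S(\Pi,\vartheta)\le2\,\mathbb E\|f_A-f_B\|$.

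Put $b_1=\mathbb E\|\Pi f(z)\|+\delta$ and $b_2=q+\delta$, so that $b_1\le b_2$. If $h(\tilde z)\ge h(z)$, then $\operatorname{gap}(\tilde A)\le\langle v_{\tilde A},\tilde z-z\rangle$. Also $\tilde z-z=\gamma\Pi g'$ for a standard Gaussian $g'$, where $\gamma=\sqrt{2-2\cos\vartheta}\le\vartheta$. Lemma 4.1 gives
$$\mathbb E\frac{\operatorname{gap}(B)}{\rho_B}\le\vartheta\,\mathbb E\langle\Pi f_{\tilde A},g'\rangle_+\le\vartheta\sqrt L\,b_1 .$$
Since $\mathbb E\|f_B\|\le2q$, Lemma 4.1 also bounds the last expectation in (15) by $3\sqrt L\,b_2$. Thus
$$S(\Pi,\vartheta)\le2\sqrt{2\pi L}\,\big(\vartheta b_1/x+3xb_2\big).$$
Choosing $x=\sqrt{\vartheta b_1/(3b_2)}\le1$ gives the bound $4\sqrt{6\pi}\sqrt{L\vartheta b_1b_2}$, and $4\sqrt{6\pi}<18$. ∎

### A.5 Proof of Lemma 5.1

Since $A'$ is independent of $z$ and has the law of $A$, we have $\mathbb E[\operatorname{gap}(A')]=\mathbb E\langle v_A,z\rangle$. Lemma 4.1 gives the first claim.

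For the second, write $A'=A(z')$ with $z'$ an independent copy of $z$. The optimality of $A'$ at $z'$ gives
$$\operatorname{gap}(A')\le\langle v_A-v_{A'},z-z'\rangle .$$
Outside an event of probability at most $\delta$, we have $|\langle v_a,z-z'\rangle|\le\sqrt{2L}\|v_a\|$ for all $a$. In that case, (2) with $s=r/\sqrt L$ gives $r\wedge\operatorname{gap}(A')\le2r(\|f_A\|+\|f_{A'}\|)$. Taking expectations completes the proof. ∎
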